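# On-Line Scheduling of Switched-Mode Systems from State Estimates: An Algorithm and Sharp Regret Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much cost is lost when the modes of a switched system are scheduled on line from the output of a state observer. The modal functions and the cost function are assumed bounded, with two bounded continuous derivatives. Additive Brownian noise of any intensity in $[0,1]$ may act on a given subspace. All that is known about the observer is a continuous, nonincreasing bound $\varepsilon(t)$ on its error. Let $\theta$ solve $\varepsilon(\theta)=\theta$. We construct a randomized algorithm, based on an off-line dynamic program, whose expected cost exceeds the full-information optimum by $O(\theta)$ from every initial state, and by $O(\int_0^\theta\varepsilon(t)dt)$ on average over any unit ball of initial states. In particular, a persistent error $\varepsilon$ costs $O(\varepsilon^2)$ on average. The constants are independent of the noise intensity, and no convexity, second-order condition or fixed mode sequence is assumed. A noise-free scalar example shows that no algorithm can improve either order in general.**

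## I. Introduction

The optimal control of a switched-mode system consists of choosing a sequence of modes and the times at which to switch between them. When the state is known, algorithms are available for both choices [10], [16], [18]. Often, however, only an observer's estimate of the state is available. The schedule must then be built while the system runs, and a decision based on a poor estimate cannot be taken back. This paper asks what that costs.

We consider systems of the form

$$dx=f_{\alpha(t)}(x)\,dt+\sigma\,dw,\qquad t\in[0,T],\qquad x(0)=x_0\in R^n, \tag{1}$$

where the mode $\alpha(t)$ belongs to a finite set $\mathcal A$, $w$ is a standard Brownian motion in a subspace of $R^n$, and $\sigma\in[0,1]$. The case $\sigma=0$ is the usual autonomous switched system. The cost is

$$J:=E\int_0^T L(x)\,dt. \tag{2}$$

The scheduler does not know $x_0$. It sees only a signal $\hat x(t)$ satisfying

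$$|\hat x(t)-x(t)|\le\varepsilon(t). \tag{3}$$

Observer-driven optimization of switching times was developed, for $\sigma=0$, by Azuma, Egerstedt and Wardi [2] and by Wardi, Ding, Egerstedt and Azuma [17]; see also [8]. Reference [17], our starting point, fixes the mode sequence and takes one Newton step per sampling period. It bounds the error of a single step near a nondegenerate local minimum, provided that no switch occurs during the step. It identifies premature switches and the choice of the sequence as difficulties, and it does not estimate the cost of the schedule that is actually executed.

Related literature gives several partial answers. For linear systems with quadratic cost, the separation principle makes the loss quadratic in the estimation error [12]. For nonlinear model predictive control, error estimates are known when the optimality system has a strong regularity property [1], [9]. Without such a property, the recent bounds of [4] apply to arbitrary estimators in discrete time, but for Lipschitz data they are of first order in the error and grow with the number of decision stages. In the related problem of acting on an estimated value function, faster rates have been obtained under growth and margin conditions [15]. Conditions of these kinds are restrictive for switched systems, whose optimal schedules may be nonunique, may chatter, and may concentrate the state on a switching surface.

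Our main result needs none of them. Let $R(x_0)$ denote the *regret*, that is, the excess of $J$ over the globally optimal cost under full state information, for the worst observer satisfying (3). Let $\theta$ be the time at which $\varepsilon(\theta)=\theta$. For bounded $C^2$ data and a known, continuous, nonincreasing $\varepsilon(\cdot)$, we construct a randomized on-line algorithm for which

$$\sup_{x_0}R(x_0)\le C\theta,\qquad\int_B R(x_0)\,dx_0\le C\int_0^\theta\varepsilon(t)\,dt \tag{4}$$

for every unit ball $B$. The constant $C$ depends neither on $\varepsilon(\cdot)$ nor on $\sigma$. We also show that both orders are optimal over this class of systems.

Thus the quadratic loss of linear-quadratic theory persists, on average over the initial state, for nonlinear switched systems and for estimation errors that may be biased or adversarial. To our knowledge, neither this fact nor the law (4) for converging observers was known. The result concerns the information available to the scheduler; computing times are not modeled.

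Section II states the problem and reviews earlier results. Section III describes the algorithm, Section IV proves (4), and Section V gives the lower bounds. Section VI concludes.

## II. Problem Formulation and Previous Results

Let $S\subset R^n$ be the subspace in which $w$ moves, and let $d\ge1$ be its dimension. Denote by $\Pi$ and $\Pi^\perp$ the orthogonal projections onto $S$ and $S^\perp$.

*Assumption 2.1:* The functions $f_\alpha$ and $L$ are twice continuously differentiable, and they are bounded together with their first two derivatives. The function $\varepsilon:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing.

This assumption is in force throughout. The equation $\varepsilon(\theta)=\theta$ has a unique solution, and $\theta^2\le\int_0^\theta\varepsilon(t)dt$.

A control $\alpha(\cdot)$ is *admissible* if it is progressively measurable for some filtration $(\mathcal F_t)$ in which $w$ is a Brownian motion. Let $J^*(x_0)$ be the infimum of $J$ over all admissible controls. This benchmark has exact state information and may switch without restriction.

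An *observer* produces $\hat x(t)$ as a measurable function of $t$, $x_0$, the path of $w$ up to time $t$, the schedule before time $t$, and a random element of its own. It is required only to satisfy (3). In particular, it may depend on the true state and react to past decisions.

A *scheduler* is a causal rule that produces $\alpha(\cdot)$ from $\hat x(\cdot)$ and from private random numbers. It knows the model, including $\sigma$, and it knows $\varepsilon(\cdot)$. The three sources of randomness are independent. We require the closed loop to have a unique solution with an admissible control, which is automatic when decisions are made at finitely many fixed times. The regret of a scheduler is

$$R(x_0):=\sup_{\text{observers}}J-J^*(x_0)\ \ge\ 0.$$

Integrals of $R$ are understood as upper integrals.

The result of [17] reads as follows. Let $\bar\tau$ be an interior, locally optimal vector of switching times with a positive-definite Hessian, and let $e=\hat x-x$. For small errors and steps, and between switches, the full Newton iterates satisfy

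$$|\bar\tau(t+\Delta t)-\bar\tau|\le C\big(|\bar\tau(t)-\bar\tau|^2+\Delta t\,|\bar\tau(t)-\bar\tau|+|e(t+\Delta t)|\big).$$

This favors re-optimizing as often as possible. Once the mode sequence is free, however, frequent re-optimization lets small errors hold the state between two competing schedules (Proposition 5.2). The same effect is known in stabilization by discontinuous feedback, where the remedy is to sample slowly enough [7], [14]. We use that remedy. The difficulty is that the noise grows to the size of the error in time $\varepsilon^2/\sigma^2$. We therefore make about $\sigma^2/\varepsilon^2$ corrupted decisions, and their *total* loss has to be $O(\varepsilon^2)$.

Several other ingredients are borrowed. Semiconcavity of value functions and its use in $L^1$ estimates are classical [5], [13], as is the expression of regret as a sum of Bellman gaps (see, e.g., [15]). Our dynamic program is an operator splitting of the type studied in [3]. Following second-order information along trajectories is in the spirit of [6], [11]. The first phase of the algorithm uses the mode-insertion gradient of [10], with the gradient of a cost-to-go in place of the costate. The main new step is Lemma 4.3, which lets us charge the losses caused by the observer to a decrease in the curvature of the cost-to-go.

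## III. On-Line Algorithm

We assume that $\theta\le T/2$, since otherwise (4) holds for every scheduler.

The letter $C$, and the constants in $O(\cdot)$, depend only on $n$, $T$, and the bounds on $f_\alpha$, $L$ and their derivatives. The algorithm has two design constants, $K\ge3$ and a positive integer $N_0$. They are fixed in Section IV in terms of the same data, and until then $C$ does not depend on them. Define

$$N:=\max\Big\{N_0,\Big\lfloor\frac{\sigma^2(T-\theta)}{K^2\theta^2}\Big\rfloor\Big\},\quad h:=\frac{T-\theta}{N},\quad s:=\sigma\sqrt h,\quad \ell:=\max\{s,K\theta\}, \tag{5}$$

and $t_k:=\theta+kh$. Then

$$K\theta\le\ell\le\sqrt2K\theta,\qquad s\le\ell,\qquad\text{and } s=\ell\text{ unless }N=N_0. \tag{6}$$

Since $h\le T/N_0$, the finitely many products $Ch$ that occur below can be made as small as needed by taking $N_0$ large.

For a measurable segment $u:[0,h)\to\mathcal A$, let $\Phi_u(x)$ and $c_u(x)$ be the final state and the cost of the noise-free trajectory from $x$. The variational equations give

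$$|D\Phi_u-I|+|D^2\Phi_u|+|\nabla c_u|+|D^2c_u|\le Ch. \tag{7}$$

Let $\mathcal U$ be the countable set of segments with finitely many switches, all at rational multiples of $h$, and fix an enumeration of it. Let $\gamma$ be the law of $\sigma w(h)$. The off-line computation is

$$V_N:=0,\qquad Q_{k,u}:=c_u+(\gamma*V_{k+1})\circ\Phi_u,\qquad V_k:=\inf_{u\in\mathcal U}Q_{k,u}. \tag{8}$$

Every measurable segment is a limit in measure of elements of $\mathcal U$. Hence $V_k\le Q_{k,u}$ for all measurable $u$.

Before time $\theta$ we use the smooth functions

$$\varphi_t(x):=E\,V_0\big(x+\theta\mathcal N+\sigma w(\theta-t)\big), \tag{9}$$

where $\mathcal N$ is an independent standard normal vector in $R^n$. They are evaluated on the grid $\tau_i:=i\theta/N_1$, where $N_1:=\lceil\theta^{-2}\rceil$. After time $\theta$ we filter the noise-free coordinates through the model, and use the estimate

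$$\tilde x(t):=\Pi\hat x(t)+\Pi^\perp\Big(\hat x(\theta)+\int_\theta^tf_{\alpha(r)}(\hat x(r))\,dr\Big). \tag{10}$$

*Algorithm 3.1:*

*Step 1.* For $i=0,\ldots,N_1-1$, apply on $[\tau_i,\tau_{i+1})$ the first mode that minimizes $\nabla\varphi_{\tau_i}(\hat x(\tau_i))\cdot f_\alpha(\hat x(\tau_i))$. Then perform Steps 2 and 3 for $k=0,\ldots,N-1$.

*Step 2.* At time $t_k$, draw a fresh vector $\delta_k$ uniformly from $\{z\in S:|z|\le2\theta\}$, and set $y_k:=\tilde x(t_k)+\delta_k$.

*Step 3.* Apply on $[t_k,t_{k+1})$ the first segment $u_k\in\mathcal U$ that satisfies

$$Q_{k,u_k}(y_k)\le V_k(y_k)+h\ell^2. \tag{11}$$

Every resulting schedule has finitely many switches.

We record two elementary facts. Call $\varphi:R^n\to R$ *$\kappa$-regular* if it is $\kappa$-Lipschitz and $\varphi(x)-\kappa|x|^2/2$ is concave.

*Lemma 3.1:* There is a constant $\kappa\in[1,C]$ such that all the functions $V_k$, $\gamma*V_k$, $Q_{k,u}$ and $\varphi_t$ are $\kappa$-regular.

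*Proof:* Averages and infima preserve Lipschitz and semiconcavity constants. If these constants are $a$ and $b$ for $V_{k+1}$, then by (7) they are at most $(1+Ch)a+Ch$ and $(1+Ch)b+Ch(1+a)$ for $Q_{k,u}$. The claim follows by iteration, since $Nh\le T$. ■

Write $E_k:=E[\,\cdot\mid\mathcal F_{t_k}]$, and

$$X_k:=x(t_k),\qquad \xi_k:=\sigma\big(w(t_{k+1})-w(t_k)\big),\qquad\omega_k:=\sigma\max_{t_k\le t\le t_{k+1}}|w(t)-w(t_k)|.$$

*Lemma 3.2:* Let $u$ be the restriction of an admissible control to $[t_k,t_{k+1})$. Let $\Psi(y)$ and $\tilde c(y)$ be the final state and the cost on this interval of the solution of (1) that starts at $y$ and uses $u$. Let $y$ be $\mathcal F_{t_k}$-measurable.

(a) On each sample path, $\Psi$ and $\tilde c$ satisfy (7), and $|\Psi(y)-\Phi_u(y)-\xi_k|\le Ch\omega_k$.

(b) There is a random vector $\zeta$, with $E_k\zeta=0$ and $E_k|\zeta-\xi_k|^3\le C(hs)^3$, such that

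$$E_k|\Psi(y)-\Phi_u(y+\zeta)|+\big|E_k[\tilde c(y)-c_u(y+\zeta)]\big|\le Chs^2.$$

(c) If $u$ is $\mathcal F_{t_k}$-measurable, then $|E_k\Psi(y)-\Phi_u(y)|+|E_k\tilde c(y)-c_u(y)|\le Chs^2$.

*Proof:* Subtracting the noise turns (1) into an ordinary differential equation, and (a) follows from Gronwall's inequality.

For (b), let $x(t)$ and $\bar x(t)$ be the noisy and noise-free trajectories from $y$, and let $M(t):=\partial\bar x(t)/\partial y$. The processes $\bar x$ and $M$ are adapted, and $|M^{-1}-I|\le Ch$. Put

$$\zeta(t):=\int_{t_k}^tM^{-1}\sigma\,dw,\qquad\zeta:=\zeta(t_{k+1}).$$

The moment bound follows from the Burkholder inequality. The process $M(t)\zeta(t)$ solves the linearization of (1) along $\bar x$, and $|x-\bar x|\le C\omega_k$. Therefore

$$x(t)=\bar x(t)+M(t)\zeta(t)+O(h\omega_k^2).$$

The noise-free trajectory from $y+\zeta$ equals $\bar x(t)+M(t)\zeta+O(h|\zeta|^2)$. Taking $t=t_{k+1}$ gives the estimate of the final states. At time $t$, the values of $L$ on these two trajectories differ by

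$$\nabla L(\bar x(t))\cdot M(t)(\zeta-\zeta(t))+O(\omega_k^2+|\zeta|^2).$$

The first term has conditional mean zero, and integration in $t$ completes (b). Part (c) follows from (b), (7) and $E_k\zeta=0$. ■

## IV. Regret Analysis

We first introduce a measure $\Lambda$ of the curvature of a function at the scale $\ell$. We then show that, up to an error of order $\Lambda V_0$, no admissible control does better than $V_0$ after time $\theta$, and the algorithm does no worse. The interval $[0,\theta]$ is treated last.

Write $m(a):=\int a\,dm$ for a measure $m$, and $\langle z\rangle:=1+|z|/\ell$. Note that

$$\langle z+y\rangle\le\langle z\rangle\langle y\rangle. \tag{12}$$

Let $\nu$ be the probability measure on $R^n$ with density proportional to $\langle z\rangle^{-n-3}$. For a $\kappa$-regular function $\varphi$ define

$$\Lambda\varphi(x):=\varphi(x)-\nu*\varphi(x)+\kappa\,\nu(|z|^2). \tag{13}$$

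For a continuous function $a$ define the seminorm

$$\|a\|:=\inf_{q\text{ affine}}\ \sum_{j\ge0}8^{-j}\max_{|z|\le2^j\ell}|a(z)-q(z)|.$$

Shifting the index $j$ shows that $\|a(\cdot+y)\|\le8\langle y\rangle^3\|a\|$.

Call a nonnegative measure $m$ *moderate* if $m\{\langle z\rangle\ge r\}\le Cr^{-3}$ for all $r\ge1$. The measures $\nu$ and $\gamma$ are moderate, and so is the convolution of two moderate probability measures. Summing over dyadic shells gives

$$\inf_{q\text{ affine}}m(|a-q|)\le C\|a\|,\qquad |m_1(a)-m_2(a)|\le C\|a\|, \tag{14}$$

whenever $m$ is moderate and $m_1,m_2$ are moderate probability measures with mean zero.

The next lemma holds at every scale $\ell>0$, with the same constants.

*Lemma 4.1:* Let $\varphi$ be $\kappa$-regular. Fix $x$, and write $\varphi_x:=\varphi(x+\cdot)$ and $\Lambda:=\Lambda\varphi(x)$.

(a) We have $C^{-1}\Lambda\le\ell^2+\|\varphi_x\|\le C\Lambda$. Moreover, $\Lambda\varphi(x+y)\le C\langle y\rangle^3\Lambda$ and $(\nu*\Lambda\varphi)(x)\le C\Lambda$.

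(b) There is a vector $p=p(x)$, measurable in $x$ and with $|p|\le\kappa$, such that for all $z,z'$,

$$|\varphi_x(z)-\varphi_x(z')-p\cdot(z-z')|\le C(\langle z\rangle+\langle z'\rangle)^2\,\frac{|z-z'|}{\ell}\,\Lambda.$$

(c) If a $C^2$ map $\Theta$ satisfies $|\Theta(z)-z|\le\eta\ell\langle z\rangle$ and $|D^2\Theta|\le\eta$ for some $\eta\le1$, then $\|\varphi_x\circ\Theta-\varphi_x\|\le C\eta\Lambda$. Also, $\|\varphi_{x+y}-\varphi_x\|\le C\langle y\rangle^2(|y|/\ell)\Lambda$ for all $y$.

(d) We have $\Lambda\le C(\ell+\ell^2)$, and $\int_B\Lambda\varphi(x)\,dx\le C\ell^2$ for every unit ball $B$.

*Proof:* Let $p$ be the least-norm supergradient at $0$ of the concave function $\varphi_x(z)-\kappa|z|^2/2$. Then $|p|\le\kappa$. The function

$$\psi(z):=\varphi(x)+p\cdot z+\kappa|z|^2-\varphi_x(z)$$

is convex, it satisfies $\psi(z)\ge\kappa|z|^2/2$, and $\Lambda=\nu(\psi)$. Put $\bar\psi(r):=\max_{|z|\le r}\psi(z)$. Jensen's inequality gives $\bar\psi(r)\le Cr^{-n}\int_{|z|\le2r}\psi\,dz$, and consequently

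$$\sum_{j\ge0}8^{-j}\bar\psi(2^j\ell)\le C\Lambda. \tag{15}$$

Since $|\kappa|z|^2-\psi|\le\psi$, this yields $\ell^2+\|\varphi_x\|\le C\Lambda$. The reverse inequality follows from (14). The bound on $\Lambda\varphi(x+y)$ then follows from the translation property of the seminorm. The last claim of (a) is (14) applied to $\nu$ and $\nu*\nu$.

A nonnegative convex function $\psi$ has Lipschitz constant at most $\bar\psi(2r)/r$ on the ball of radius $r$. Since $\bar\psi(2r)\ge2\kappa r^2$, for $|z|,|z'|\le r$ we get

$$|\varphi_x(z)-\varphi_x(z')-p\cdot(z-z')|\le2\bar\psi(2r)\,|z-z'|/r. \tag{16}$$

Taking $r=\ell(\langle z\rangle+\langle z'\rangle)$ and using (15) proves (b).

For (c), let $|z|\le2^j\ell$ and apply (16) to $\Theta(z)$ and $z$, with $r=2^{j+2}\ell$. The resulting bound is $\eta\bar\psi(2^{j+3}\ell)$, which can be summed by (15). The remaining function $p\cdot(\Theta(z)-z)$ has Hessian $O(\eta)$, hence seminorm $O(\eta\ell^2)$. This proves the first claim. The second follows from the first if $|y|\le\ell$, and from (a) otherwise.

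The first claim of (d) holds because $\varphi$ is Lipschitz. For the second, the symmetry of $\nu$ gives

$$\int_B(\varphi-\nu*\varphi)\,dx=\frac12\iint\big(1_B(x+z)-1_B(x)\big)\big(\varphi(x+z)-\varphi(x)\big)\,dx\,d\nu(z).$$

The inner integral is $O(|z|^2)$. ■

We can now bound the performance of a fully informed controller.

*Proposition 4.1:* If $N_0$ is large enough, every admissible control satisfies

$$E\int_\theta^TL(x)\,dt\ge E\big[V_0(X_0)-C\Lambda V_0(X_0)\big].$$

*Proof:* Let $\nu'$ and $\Lambda'$ be defined like $\nu$ and $\Lambda$, but at the scale $A\ell$, where $A\ge1$ is to be chosen. Constants are independent of $A$ until that choice. Put $F_k:=\gamma*V_k$ and $\lambda'_k:=E\Lambda'F_k(X_k)$. In the notation of Lemma 3.2, define

$$a_k(z):=E\big[\tilde c(X_k+z)+F_{k+1}(\Psi(X_k+z))-F_k(X_k+z)\big].$$

Let $y=X_k+z$. By (8), on every sample path,

$$c_u(y+\zeta)+F_{k+1}(\Phi_u(y+\zeta))\ge V_k(y+\zeta).$$

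Lemma 3.2(b) therefore gives

$$a_k(z)\ge E\big[V_k(y+\zeta)-V_k(y+\xi_k)\big]-Chs^2.$$

Apply Lemma 4.1(b) at $y$. The linear term has conditional mean zero, and by Hölder's inequality the remainder has conditional mean at most $C(h/A)\Lambda'V_k(y)$ in absolute value. By Lemma 4.1(a), the term $Chs^2$ obeys the same bound, and $\Lambda'V_k\le C\gamma*\Lambda'V_k=C\Lambda'F_k$. Thus

$$a_k(z)\ge-\frac{C_1h}{A}\,E\Lambda'F_k(X_k+z). \tag{17}$$

In particular, $\nu'(a_k)\ge-Ch\lambda'_k$ by Lemma 4.1(a), and the numbers $\bar a_k:=a_k(0)+C_1h\lambda'_k/A$ are nonnegative.

Next apply Lemma 4.1(c) on each sample path, with $\Theta(z)=\Psi(X_k+z)-\Psi(X_k)$. Together with (14) and $|D^2\tilde c|\le Ch$, it gives

$$a_k(0)-\nu'(a_k)=\lambda'_{k+1}-\lambda'_k+O(h\lambda'_{k+1}).$$

Hence $\lambda'_{k+1}\le(1+Ch)(\lambda'_k+\bar a_k)$, and so $\max_k\lambda'_k\le C_2(\lambda'_0+\sum_k\bar a_k)$. Choose $A:=\max\{1,C_1C_2T\}$. Then

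$$E\int_\theta^TL\,dt-EF_0(X_0)=\sum_ka_k(0)\ge\sum_k\bar a_k-\frac{C_1C_2T}{A}\Big(\lambda'_0+\sum_k\bar a_k\Big)\ge-\lambda'_0.$$

Now that $A$ is fixed, $\nu'$ is moderate. By (14), both $|F_0-V_0|$ and $\Lambda'F_0$ are at most $C\Lambda V_0$. ■

We turn to Algorithm 3.1, driven by an arbitrary observer. Here $\mathcal F_t$ is generated by the observer's random element, the noise up to time $t$, and the vectors $\delta_k$ with $t_k\le t$. Define the reference points

$$Y_k:=\Pi X_k+\Pi^\perp\tilde x(t_k),\qquad v_k:=Y_k-X_k.$$

The observer's error is at most $\theta$ after time $\theta$, and $\Pi^\perp w=0$. By (10),

$$|v_k|\le C\theta,\qquad|v_{k+1}-v_k|\le Ch\theta,\qquad y_k-Y_k=\Pi(\hat x(t_k)-X_k)+\delta_k. \tag{18}$$

Let $G_k:=Q_{k,u_k}-V_k\ge0$ be the Bellman gap of the selected segment. We recenter the relevant functions as follows:

$$W_k(z):=V_k(Y_k+z),\qquad g_k(z):=G_k(Y_k+z),\qquad U_k(z):=V_{k+1}(\Phi_{u_k}(Y_k)+z).$$

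Finally, put $\lambda_k:=E\Lambda V_k(Y_k)$.

*Lemma 4.2:* We have $E\Lambda V_{k+1}(\Phi_{u_k}(Y_k))\le C\lambda_{k+1}$, and

$$E\|W_k+g_k-\gamma*U_k\|+E\|W_{k+1}-U_k(\cdot+\xi_k)\|\le Ch\lambda_{k+1}. \tag{19}$$

Consequently, if $m$ is the difference of two moderate probability measures with mean zero, then

$$E\,m(W_{k+1})=E\,m(W_k)+E\,m(g_k)+O(h\lambda_{k+1}). \tag{20}$$

The same statements hold when the functions are centered at the points $X_k$ instead of $Y_k$.

*Proof:* By Lemma 3.2(a), (7) and (18),

$$Y_{k+1}=\Phi_{u_k}(Y_k)+\xi_k+r_k,\qquad|r_k|\le Ch(\ell+\omega_k).$$

The variable $\omega_k/\ell$ is independent of $\mathcal F_{t_k}$, and each of its moments is bounded because $s\le\ell$. Let $\Lambda^+:=\Lambda V_{k+1}(\Phi_{u_k}(Y_k))$. Lemma 4.1(a) gives

$$\Lambda V_{k+1}(Y_{k+1})\ge C^{-1}(1+\omega_k/\ell)^{-3}\Lambda^+,$$

so $E\Lambda^+\le C\lambda_{k+1}$.

We have $W_k+g_k=Q_{k,u_k}(Y_k+\cdot)$. Apply Lemma 4.1(c) to $\gamma*V_{k+1}$, with $\Theta(z)=\Phi_{u_k}(Y_k+z)-\Phi_{u_k}(Y_k)$, and use (7). This bounds the first seminorm in (19) by $Ch\Lambda^+$. By parts (a) and (c) of Lemma 4.1, the second seminorm is at most

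$$C\langle r_k\rangle^2(|r_k|/\ell)\langle\xi_k\rangle^3\Lambda^+,$$

whose conditional mean is at most $Ch\Lambda^+$. This proves (19). Equation (20) follows from (14), since $E_kU_k(z+\xi_k)=\gamma*U_k(z)$.

For the last statement, repeat the argument with $v_k=0$. The quantities $\Lambda V_k(X_k)$ and $\Lambda V_k(Y_k)$ are comparable by Lemma 4.1(a). ■

Let $\rho$ be the uniform distribution on $\{z\in S:|z|\le\theta\}$, and let $\mu$ be the probability measure on $S$ with density proportional to $\langle z\rangle^{-d-3}$. Both are moderate and have mean zero. We use (20) with $m=\rho-(\mu+\nu)/2$. Observe that

$$m(W_k)+\frac\kappa2(\mu+\nu)(|z|^2)=\frac12\Lambda V_k(Y_k)+\frac12\big[W_k(0)-\mu(W_k)+\kappa\mu(|z|^2)\big]+\big[\rho(W_k)-W_k(0)\big].$$

The first bracket lies between $0$ and $C\Lambda V_k(Y_k)$, by semiconcavity and (14). The second is $O(\Lambda V_k(Y_k)/K)$, by Lemma 4.1(b). For large $K$, the left side therefore lies between $\frac14\Lambda V_k(Y_k)$ and $C\Lambda V_k(Y_k)$. Summing (20) gives, for $1\le j\le N$,

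$$\frac{\lambda_j}4+\frac12\sum_{k<j}E\big[\mu(g_k)+\nu(g_k)\big]\le C\lambda_0+\sum_{k<j}E\rho(g_k)+Ch\sum_{k=1}^j\lambda_k. \tag{21}$$

In words, a gap in the wide windows $\mu$ and $\nu$ uses up curvature, while a gap in the narrow window $\rho$ creates it. The next lemma shows that, because of the randomization in Step 2, the first effect dominates.

*Lemma 4.3:* Suppose that $s=\ell$. If $K$ is large enough, then for $1\le j\le N$,

$$\sum_{k<j}E\rho(g_k)\le\frac12\sum_{k<j}E\mu(g_k)+\frac{\lambda_j}8+Ch\sum_{k=1}^j\lambda_k. \tag{22}$$

*Proof:* Throughout this proof, convolutions are taken along $S$.

*1) Separating low and high frequencies.* Fix an even, real Schwartz function $\chi$ on $S$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $\beta\ge2$ put

$$\chi_\beta(z):=(\beta/\ell)^d\chi(\beta z/\ell),\qquad Ha:=a-\chi_\beta*a,\qquad\Gamma:=\gamma-\gamma*\chi_{\beta/2}.$$

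The operator $H$ annihilates affine functions. Comparing Fourier transforms gives $H(\gamma*a)=\Gamma*Ha$.

In the variable $z/\ell$, the measure $\gamma$ is the standard Gaussian on $S$. In that variable, $\Gamma$ therefore tends to zero in the Schwartz space as $\beta\to\infty$. Hence

$$|\Gamma(z)|\le\eta\,\ell^{-d}\langle z\rangle^{-2d-4},$$

where $\eta=\eta(\beta)$ is independent of $\ell$ and tends to zero. We take $\beta$ so large that $\eta\le1$. Constants that depend on $\beta$ will be written $C_\beta$.

By (12), $|\chi_\beta|*\mu\le C\mu$ and $|\Gamma|*\mu\le C\eta\mu$. For $y\in S$ with $|y|\le\ell$, the kernel $|\Gamma(y-\cdot)|$ is at most $C\eta$ times the density of $\mu$. Likewise, $|\chi_\beta(y-\cdot)|$ and $\ell|\nabla\chi_\beta(y-\cdot)|$ are at most $C_\beta$ times that density. Using also (14), we obtain, for $y,y'\in S$ of norm at most $\ell$,

$$\mu(|Ha|)\le C\min\{\mu(|a|),\|a\|\},\qquad|Ha(y)|\le C_\beta\|a\|, \tag{23}$$

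$$\mu(|H(\gamma*a)|)+|H(\gamma*a)(y)|\le C\eta\,\mu(|Ha|), \tag{24}$$

$$|\chi_\beta*a(y)-\chi_\beta*a(y')|\le C_\beta\frac{|y-y'|}\ell\,\mu(|a|). \tag{25}$$

*2) The high frequencies are controlled by the gaps.* Let $b_k:=E\mu(|HW_k|)$. By (23), $b_k\le C\lambda_k$. By (12), $\mu\le C\gamma*\mu$. Hence, by (19) and (23),

$$E\mu(|HU_k|)\le C\,E\mu\big(|HU_k(\cdot+\xi_k)|\big)\le Cb_{k+1}+Ch\lambda_{k+1}. \tag{26}$$

Write $W_k=\gamma*U_k-g_k+(W_k+g_k-\gamma*U_k)$. Then (19), (23), (24) and (26) give

$$b_k\le C\eta\,b_{k+1}+C\,E\mu(g_k)+Ch\lambda_{k+1}.$$

Take $\beta$ so large that $C\eta\le1/2$. Sum over $1\le k<j$ and add the bound $b_j\le C\lambda_j$, to obtain

$$\sum_{k=1}^jb_k\le C\Big(\lambda_j+\sum_{k<j}E\mu(g_k)+h\sum_{k=1}^j\lambda_k\Big). \tag{27}$$

*3) Symmetrization.* Condition on the observer's random element, on $w$ up to time $t_k$, and on $\delta_0,\ldots,\delta_{k-1}$. This fixes $Y_k$ and $W_k$. By (18), the point $z:=y_k-Y_k$ is then uniform on a ball in $S$ of radius $2\theta$. That ball contains the support of $\rho$, and its points have norm at most $3\theta\le\ell$.

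Denote by $g^z$ the function $g_k$ that results from the value $z$, and let $z'$ be a conditionally independent copy of $z$. Since $\rho$ is at most $2^d$ times the conditional law of $z'$,

$$E\rho(g_k)\le2^dE\,g^z(z')=2^{d-1}E\big[g^z(z')+g^{z'}(z)\big].$$

Put $D:=g^z-g^{z'}$. By (11),

$$g^z(z')+g^{z'}(z)=g^z(z)+g^{z'}(z')+D(z')-D(z)\le2h\ell^2+D(z')-D(z).$$

Now split $D=\chi_\beta*D+HD$. The gaps are nonnegative, so $|D|\le g^z+g^{z'}$. Also $|z-z'|\le4\ell/K$. By (25), the contribution of $\chi_\beta*D$ to $E[D(z')-D(z)]$ is at most $(C_\beta/K)E\mu(g_k)$.

For the other part, write $HD=H(W_k+g^z)-H(W_k+g^{z'})$. By (23) and (24),

$$\max_{y\in S,\,|y|\le\ell}|H(W_k+g_k)(y)|\le C\eta\,\mu(|HU_k|)+C_\beta\|W_k+g_k-\gamma*U_k\|.$$

The two terms of $HD$ have the same law. Using (19), (26) and $\ell^2\le C\lambda_{k+1}$, we conclude that

$$E\rho(g_k)\le\frac{C_\beta}KE\mu(g_k)+C\eta\,b_{k+1}+C_\beta h\lambda_{k+1}.$$

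Summing over $k<j$ and inserting (27) gives

$$\sum_{k<j}E\rho(g_k)\le\Big(\frac{C_\beta}K+C\eta\Big)\sum_{k<j}E\mu(g_k)+C\eta\lambda_j+C_\beta h\sum_{k=1}^j\lambda_k.$$

First fix $\beta$ so that $C\eta\le1/8$, and then take $K$ so large that $C_\beta/K\le1/4$. ■

*Proposition 4.2:* For suitable $K$ and $N_0$, Algorithm 3.1 satisfies, for every observer,

$$E\int_\theta^TL(x)\,dt\le E\big[V_0(X_0)+C\Lambda V_0(X_0)\big].$$

*Proof:* Fix $K$ so that (21) and Lemma 4.3 hold. Then fix $N_0$ so that the earlier requirements on $h$ are met and the coefficients $Ch$ in (21) and (22) are at most $1/32$. From now on $C$ may depend on these choices. We claim that

$$\max_k\lambda_k+\sum_{k<N}E\nu(g_k)\le C\lambda_0. \tag{28}$$

If $s=\ell$, this follows from (21), (22) and the discrete Gronwall inequality.

Otherwise $N=N_0$, by (6). For $|z|\le2\ell$, the inequality $G_k\ge0$, the semiconcavity of $Q_{k,u_k}$ and (11) give

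$$\begin{aligned}G_k(y_k+z)&\le G_k(y_k+z)+G_k(y_k-z)\\&\le2h\ell^2+\kappa|z|^2+2V_k(y_k)-V_k(y_k+z)-V_k(y_k-z).\end{aligned}$$

By Lemma 4.1, the last expression is at most $C\Lambda V_k(Y_k)$. Thus $E\rho(g_k)\le C\lambda_k$. Inserting this in (21) and using induction over the $N_0$ steps proves (28) in this case too.

We now return to the true state. Use (20), centered at the points $X_k$, with $m$ equal to the unit mass at $0$ minus $\nu$. Summing over $k$ and using (28), we find

$$\sum_kE\big[G_k(X_k)-\nu*G_k(X_k)\big]\le C\lambda_0.$$

By (12) and (18), $\nu*G_k(X_k)\le C\nu(g_k)$. Hence (28) gives

$$\sum_kEG_k(X_k)\le C\lambda_0. \tag{29}$$

Finally, apply Lemma 4.1(b) to $V_{k+1}$ at the point $\Phi_{u_k}(X_k)$, with $z=X_{k+1}-\Phi_{u_k}(X_k)$ and $z'=\xi_k$. By Lemma 3.2(a),(c) and the first claim of Lemma 4.2,

$$E\Big[\int_{t_k}^{t_{k+1}}L\,dt+V_{k+1}(X_{k+1})\Big]=EQ_{k,u_k}(X_k)+O(h\lambda_{k+1}).$$

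Here $Q_{k,u_k}=V_k+G_k$. Sum over $k$, and use (28), (29) and $\lambda_0\le CE\Lambda V_0(X_0)$. ■

It remains to account for the observer's transient.

*Theorem 4.1:* Let Assumption 2.1 hold. There exist $K$, $N_0$ and $C$, depending only on $n$, $T$ and the bounds on $f_\alpha$, $L$ and their first two derivatives, with the following property. For every $\sigma\in[0,1]$, every subspace $S$ and every $\varepsilon(\cdot)$, the regret of Algorithm 3.1 (or of any scheduler, if $\theta>T/2$) satisfies

$$\sup_{x_0}R(x_0)\le C\theta,\qquad\int_BR(x_0)\,dx_0\le C\int_0^\theta\varepsilon(t)\,dt$$

for every unit ball $B\subset R^n$.

*Proof:* Let $Z(t):=x_0+\sigma w(t)$. This process depends neither on the control nor on the observer, and $|x(t)-Z(t)|\le C\theta$ on $[0,\theta]$. By (9), $P(t):=\nabla\varphi_t(Z(t))$ is a martingale bounded by $\kappa$. Write $\Lambda_0:=\Lambda V_0(Z(\theta))$. Then $\theta^2+\Lambda V_0(X_0)\le C\Lambda_0$.

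Apply Lemma 4.1(b) to $V_0$ at $Z(\theta)$. It gives

$$|\nabla V_0(Z(\theta)+z)-p|\le C\langle z\rangle^2\Lambda_0/\ell$$

for almost every $z$, and hence $|P(\theta)-p|\le C\Lambda_0/\ell$. The same lemma therefore shows that, for every admissible control,

$$V_0(X_0)=V_0(Z(\theta))+P(\theta)\cdot\int_0^\theta f_{\alpha(t)}(Z(t))\,dt+O(\Lambda_0).$$

By the martingale property,

$$\begin{aligned}E\Big[\int_0^\theta L(x)\,dt+V_0(X_0)\Big]={}&E\Big[\int_0^\theta L(Z)\,dt+V_0(Z(\theta))\Big]\\&+E\int_0^\theta P(t)\cdot f_{\alpha(t)}(Z(t))\,dt+O(E\Lambda_0).\end{aligned}$$

The first term on the right is independent of the control. We combine this identity with Proposition 4.1 for an arbitrary control, and with Proposition 4.2 for the algorithm. The cost $J$ of the algorithm then satisfies

$$J-J^*(x_0)\le CE\Lambda_0+E\int_0^\theta\mathcal E(t)\,dt, \tag{30}$$

where

$$\mathcal E(t):=P(t)\cdot f_{\alpha(t)}(Z(t))-\min_{\alpha\in\mathcal A}P(t)\cdot f_\alpha(Z(t)).$$

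We have $\mathcal E\le C$, and $\Lambda_0\le C\theta$ by Lemma 4.1(d) and (6). This proves the first bound.

For the second, let $\varepsilon_i:=\varepsilon(\tau_i)\ge\theta$, and let $\Lambda^{(i)}$ denote the curvature (13) at the scale $\varepsilon_i$. We have $|\hat x(\tau_i)-Z(\tau_i)|\le C\varepsilon_i$. Step 1 and Lemma 4.1(a),(b) therefore give, for $t\in[\tau_i,\tau_{i+1})$,

$$\begin{aligned}\mathcal E(t)&\le2\max_\alpha\big|P(t)\cdot f_\alpha(Z(t))-\nabla\varphi_{\tau_i}(\hat x(\tau_i))\cdot f_\alpha(\hat x(\tau_i))\big|\\&\le C\Big(|P(t)-P(\tau_i)|+|Z(t)-Z(\tau_i)|+\frac{\Lambda^{(i)}\varphi_{\tau_i}(Z(\tau_i))}{\varepsilon_i}\Big).\end{aligned}$$

The martingales $P$ and $Z$ have bounded variances and orthogonal increments. By the Cauchy–Schwarz inequality, the first two terms contribute at most $C\theta/\sqrt{N_1}\le C\theta^2$ to (30). The interval $[0,\tau_1)$ contributes at most $C\theta/N_1\le C\theta^2$. Thus

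$$R(x_0)\le C\theta^2+CE\Lambda V_0(x_0+\sigma w(\theta))+\frac{C\theta}{N_1}\sum_{i=1}^{N_1-1}\frac{E\Lambda^{(i)}\varphi_{\tau_i}(x_0+\sigma w(\tau_i))}{\varepsilon_i}.$$

Integrate over $x_0\in B$, and apply Lemma 4.1(d) for each path of $w$. The result is at most $C\theta^2+C(\theta/N_1)\sum_{i=1}^{N_1-1}\varepsilon_i$. Since $\varepsilon$ is nonincreasing, this is at most $C\int_0^\theta\varepsilon(t)dt$. ■

We note three consequences.

First, consider an observer with convergence rate $\lambda$ and a noise floor, so that $\varepsilon(t)=\varepsilon_0e^{-\lambda t}+\varepsilon_\infty$. The inequality $2\theta\varepsilon_\infty\le\int_0^\theta\varepsilon\,dt+\varepsilon_\infty^2$ gives

$$\int_BR(x_0)\,dx_0\le C\Big(\frac{\varepsilon_0}\lambda+\varepsilon_\infty^2\Big).$$

The transient is charged by its area and the floor by its square. Rates beyond $\varepsilon_0/\varepsilon_\infty^2$ do not improve the order of this bound.

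Second, suppose that in closed loop (3) fails somewhere on $[0,T]$ with probability at most $q$. Projecting $\hat x(t)$ onto the ball of radius $\varepsilon(t)$ about $x(t)$ yields an observer that satisfies (3), and the two closed loops agree outside the failure event. The bounds therefore hold with an additional term $Cq$.

Third, a disturbance $\sigma\Sigma\,dw$ with a fixed matrix $\Sigma$ reduces to (1) by a linear change of coordinates. This multiplies $\varepsilon$ by at most a constant $c\ge1$, which multiplies $\theta$ by at most $c$ and $\int_0^\theta\varepsilon\,dt$ by at most $c^2$. The theorem thus remains true, with $C$ depending also on $\Sigma$.

## V. Lower Bounds

All the lower bounds concern one scalar system with two modes:

$$dx=\alpha(t)\,dt+\sigma\,dw,\qquad\alpha(t)\in\{-1,1\},\qquad L(x)=\cos x,\qquad T=1. \tag{31}$$

If $\sigma=0$ and $0<|x_0|\le1$, the unique optimal schedule is the constant mode $\operatorname{sign}x_0$, because $|x(t)|\le|x_0|+t<\pi$. The same holds on any shorter horizon.

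*Proposition 5.1:* Suppose that $\varepsilon(0)\le1/4$. Every scheduler for (31), randomized or not, has the following properties.

(a) If $\sigma=0$, then

$$\sup_{x_0}R(x_0)\ge\frac\theta{10},\qquad\int_{-1}^1R(x_0)\,dx_0\ge\frac1{10}\int_0^\theta\varepsilon(t)\,dt.$$

(b) If $\varepsilon$ is constant, then $\int_{-4}^4R(x_0)\,dx_0\ge\varepsilon^2/3$ for every $\sigma\in[0,1]$.

*Proof:* (a) For $0<a\le\varepsilon(0)$, let $\tau(a):=\max\{t\in[0,a]:\varepsilon(t)\ge a\}$. For $x_0=\pm a$, let the observer report $x(t)-x_0$ up to time $\tau(a)$, and $x(t)$ afterwards. This satisfies (3), and until time $\tau(a)$ the scheduler behaves identically for the two initial states.

Let $m$ be the time spent in the mode $-1$ before $\tau(a)$. If $x_0=a$, then $x(\tau(a))=a+\tau(a)-2m\ge0$, and so $|x(t)|\le a+t-2m$ for $t\ge\tau(a)$. Since $m\le a\le1/4$, the excess cost is at least

$$\int_{3/4}^1\big[\cos(a+t-2m)-\cos(a+t)\big]dt\ge\frac m2\sin\frac12\ge\frac m5.$$

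If $x_0=-a$, it is likewise at least $(\tau(a)-m)/5$. Taking expectations gives

$$R(a)+R(-a)\ge\tau(a)/5.$$

The first claim follows because $\tau(\theta)=\theta$. The second follows from

$$\int_0^{\varepsilon(0)}\tau(a)\,da=\int_0^\theta(\varepsilon(t)-t)\,dt\ge\frac12\int_0^\theta\varepsilon(t)\,dt.$$

(b) For $x_0=a\pm\varepsilon$, let the observer report $\hat x=x\mp\varepsilon$. In both cases $\hat x$ is the same admissible trajectory of (31) from $a$. Since $\cos(\hat x+\varepsilon)+\cos(\hat x-\varepsilon)=2\cos\varepsilon\cos\hat x$,

$$R(a+\varepsilon)+R(a-\varepsilon)\ge2\cos\varepsilon\;J^*(a)-J^*(a+\varepsilon)-J^*(a-\varepsilon).$$

The function $J^*$ is continuous and $2\pi$-periodic. Integrating over $a\in[-\pi,\pi]$ therefore gives

$$\int_{-4}^4R\,dx_0\ge-(1-\cos\varepsilon)\int_{-\pi}^\pi J^*(a)\,da.$$

Comparison with the better of the two constant schedules shows that

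$$J^*(a)\le\int_0^1e^{-\sigma^2t/2}\big(\cos a\cos t-|\sin a|\sin t\big)\,dt.$$

Hence $-\int_{-\pi}^\pi J^*da\ge4e^{-1/2}(1-\cos1)>1$. Finally, $1-\cos\varepsilon\ge\varepsilon^2/3$. ■

The last result shows that exact and frequent re-optimization does not attain (4). It is an instance of the trapping effect described in [7], [14].

*Proposition 5.2:* In (31), let $\sigma=0$ and let $\varepsilon\le1/4$ be constant. Consider the scheduler which, every $\Delta t\le\varepsilon/2$ time units, globally minimizes the cost-to-go from $\hat x(t)$ and follows the minimizer until the next update. Then $R(x_0)\ge1/7$ whenever $|x_0|\le\varepsilon/2$. In particular, $\int_{-1}^1R\,dx_0\ge\varepsilon/7$.

*Proof:* Let the observer report $x-\varepsilon$ when $x\ge0$, and $x+\varepsilon$ otherwise. If $|x|\le\varepsilon/2$ at an update, the scheduler selects the mode $-1$ in the first case and $+1$ in the second. The state therefore never leaves $[-\varepsilon/2,\varepsilon/2]$, and the cost is at least $\cos(1/8)$. On the other hand, $J^*(x_0)\le\sin1$, and $\cos(1/8)-\sin1>1/7$. ■

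## VI. Conclusions

For switched-mode systems with bounded $C^2$ data and additive Brownian noise of intensity at most one, we have determined the order of the cost of scheduling from an observer with a known nonincreasing error bound. It is $\theta$ for the worst initial state and $\int_0^\theta\varepsilon(t)dt$ on average. One algorithm attains both bounds, against the global optimum over mode sequences and switching times, and uniformly down to zero noise. The bounds are sharp over this class, and for constant errors the quadratic average rate is sharp at each noise level. Particular systems may admit smaller regret.

The algorithm relies on the dynamic program (8), which is expensive in high dimensions, and we have not bounded the number of switches within a period. Whether the same guarantees hold under a limited computing budget, or with state-dependent noise, is left open.
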